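# How Much Can Coalitions Gain in Online Scheduling Polls?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the team power game of Bredereck, Chen, Niedermeier, Obraztsova, and Talmon, teams under-report their availability in a scheduling poll to enlarge their share of the attendees. Some polls have no profile that is stable against all coalitions. We ask how small the gain from deviating can always be made.

Every poll has a profile, computable in polynomial time, in which no team or coalition can raise the share of each of its members by more than $1/3$. This constant is optimal. If everybody who is available at the winning slot must attend, the optimal constant is $(\sqrt3-1)/2$. For such profiles we also determine the exact trade-off between the gains of single teams and of coalitions. Exact Nash equilibria can guarantee nothing below the trivial bound $1/2$.

We also show that, for binary input, deciding whether a given coalition can gain at all is NP-complete, even with one time slot. Unless P = NP, this refutes a conjecture of Bredereck et al.

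## 1 Introduction

Several teams have to fix a time for a meeting at which they will vote. Each team reports how many people it will send at each proposed slot, and the slot with the largest total is chosen. A team may report fewer people than it has, and it must send exactly the reported number. It cares about its fraction of the people in the room. This is the *team power game* (TPG) of Bredereck et al. [3].

Consider three teams (rows) and three slots (columns) with the true availabilities

$$A=\begin{pmatrix}30&0&10\\10&30&0\\0&10&30\end{pmatrix}.$$

Suppose that the first slot wins and all forty people attend. Teams 2 and 3 can then withdraw from the other slots and report 21 and 10 people for the second one. That slot wins with 31 people. The share of team 2 rises from $1/4$ to $21/31$, and that of team 3 rises from $0$ to $10/31$. We will see that every profile of this poll lets some team or pair gain at least $10/31$ per member.

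Bredereck et al. showed that stability against pairs can be impossible. But a joint deviation needs negotiation and trust, and teams may not bother for a small reward. So we ask: *what is the smallest reward that teams must be willing to forgo so that every poll has a stable profile?*

We allow two tolerances. A profile is *$(\alpha,\beta)$-stable* if no single team can gain more than $\alpha$, and no coalition of two or more teams can gain more than $\beta$ for each member.

| Kind of profile | Exists in every poll if and only if | |
|---|---|---|
| $(\varepsilon,\varepsilon)$-stable | $\varepsilon\ge 1/3$ | Thm. 3 |
| $(\alpha,\beta)$-stable with full attendance | $\alpha+2\beta\ge1$ and $\beta\ge(\sqrt3-1)/2$ | Thm. 4 |
| $(0,\beta)$-stable (an exact Nash equilibrium) | $\beta\ge1/2$ | Cor. 1 |

*Table 1: Optimal tolerances. Full attendance means that all teams report truthfully at every winning slot.*

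**Main Contributions.** Our central result is a polynomial-time construction of an $(\alpha,(1-\alpha)/2)$-stable profile for every poll and every rational $\alpha\in[0,1/3]$ (Theorem 2). Two families of three-team polls supply the matching lower bounds in Table 1. They show that the two kinds of stability conflict: removing every incentive of single teams can force a gain of almost $1/2$ for both members of a pair. For arbitrary profiles and $0<\alpha<1/3$, we do not claim that $(1-\alpha)/2$ is optimal.

We also show that exact stability is hard to check even against one given coalition, if the input is binary (Theorem 1).

**Related Work.** Bredereck et al. [3] proved that a Nash equilibrium exists when all availabilities are at most three. They left the general case open; it is the endpoint $\alpha=0$ of Theorem 2. They also proved that the existence of equilibria against large coalitions is coNP-hard to decide. Our construction builds on their "safe slots" and on their use of declarations at losing slots as deterrents. Its progress measure, a score that never falls, resembles arguments for iterative voting [8].

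Strong equilibria are due to Aumann [2]. Multiplicative relaxations were studied by Albers [1] for network design, by Feldman and Tamir [5] for job scheduling, and by Rahn and Schäfer [9] for coordination games. Feldman and Tamir are closest in spirit: they show that Nash equilibria on identical machines are approximately strong. Pay-offs in TPG are fractions and are often zero, so we measure gains additively, as in the $\varepsilon$-core [10]. We know of no earlier work on approximate stability in TPG.

Theorem 1 follows the line of hardness results for Diophantine approximation by Lagarias [7] and by Eisenbrand and Rothvoß [4]. Our reduction is self-contained.

## 2 Preliminaries

**Rules of the Game.** There are $n$ teams and $m$ slots. A *poll* is a matrix $A=(a_i^j)$ of non-negative integers, where $a_i^j$ is the availability of team $i$ at slot $j$. A *profile* is an integer matrix $B=(b_i^j)$ with $0\le b_i^j\le a_i^j$. We write $a^j$ and $b^j$ for the columns. For a column $b$ and a set $G$ of teams, $b(G)$ is the sum of the entries of $G$, and $|b|$ is the sum of all entries. We put $T_j=|a^j|$.

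The *co-winners* of $B$ are the slots that maximize $|b^j|$. The *share* of team $i$ at slot $j$ is $b_i^j/|b^j|$, where $0/0=0$. Its *pay-off* is its minimum share over the co-winners. The profile has *full attendance* if $b^j=a^j$ for every co-winner $j$.

**Deviations and Tolerances.** A *deviation* of a non-empty set $G$ of teams changes only the rows of $G$. It is an *improvement step* if every member's pay-off strictly increases.

Fix $\alpha,\beta\ge0$. A deviation is *profitable* if $|G|=1$ and the pay-off increases by more than $\alpha$, or if $|G|\ge2$ and every member's pay-off increases by more than $\beta$. A profile without profitable deviations is *$(\alpha,\beta)$-stable*.

A *target* of a deviation is any co-winner of the new profile. The *turnout* $\tau$ is the new total at a target.

**Lemma 1.** *Consider a profitable deviation of $G$ from $B$ with target $j$ and turnout $\tau$. Let $o_k=|b^k|-b^k(G)$.*

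*(a) We have $\tau>o_k$ for every slot $k$.*

*(b) We have $\tau\le o_j+a^j(G)$, and the new pay-offs of $G$ sum to at most $a^j(G)/(o_j+a^j(G))$.*

*(c) If $|G|\ge2$, then $a_i^j>\beta\tau$ for all $i\in G$.*

*Proof.* The new pay-offs of $G$ are positive, so $G$ declares a positive amount at every new co-winner $k$, and $\tau>o_k$. Any other slot $k$ has a new total that is at least $o_k$ and less than $\tau$. Parts (b) and (c) hold because a pay-off is at most the share at $j$, and declarations are bounded by $A$. ∎

## 3 Improvement Steps

Bredereck et al. find an improvement step for a given coalition in polynomial time when the input is unary. They conjecture that this is also possible for binary input [3, Table 1].

**Theorem 1.** *Given a poll and a profile in binary, and a coalition, deciding whether the coalition has an improvement step is NP-complete, even for one slot.*

The idea is that a coalition which adds people must give each member slightly more than its proportional part of the addition. Whether the rounded parts fit together depends on the digits of the number of added people, and these digits can encode Subset Sum. The proof is in Appendix A.1.

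## 4 Approximate Strong Equilibria

**Theorem 2.** *Let $0\le\alpha\le1/3$ and $\beta=(1-\alpha)/2$. Every poll has an $(\alpha,\beta)$-stable profile. If $\alpha\le2-\sqrt3$, there is one with full attendance. For rational $\alpha$, such a profile can be found in polynomial time.*

We give the construction here and verify it in Appendices A.2–A.4. It works like an ascending auction. Teams and pairs move the meeting to slots that they prefer, and an abandoned slot is kept as a runner-up that later deviations must beat. The auction is only a way of computing the profile; its rounds need not be moves of the game.

Slots with $T_j=0$ are irrelevant and the zero poll is trivial, so assume that $T_j>0$ for all $j$. Note that $\alpha\le1/3\le\beta$ and $1-2\beta=\alpha$.

**Candidates.** A pair $G$ is *weak* in a column $b$ if $b(G)<\alpha|b|$. A *candidate* for $b$ is a single team or a weak pair. Shares sum to one. Hence, if $b$ is the column of a unique winner, only candidates for $b$ can deviate profitably. Define

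$$\rho_j=\min\{T_j-a^j(G): G\text{ is a candidate for }a^j\},\qquad \rho=\max_j\rho_j .$$

**Lemma 2.** *If $a_i^j>\lambda\ge\rho$, then $T_j-a_i^j\le\lambda$.*

**Fragile slots.** A pair $G$ *outbids* an integer $\lambda\ge0$ at slot $j$ if $a^j(G)>\lambda$ and both its entries in $a^j$ exceed $\beta(\lambda+1)$. The slot is *$\lambda$-fragile for $G$* if, in addition, some weak pair $F$ of $a^j$ satisfies $T_j-a^j(F)\le\lambda$. Full attendance at a fragile slot could make the auction cycle.

For a fragile slot we always write $G=\{p,q\}$ with $a_p^j\ge a_q^j$. For an integer $\mu$ with $\lambda\le\mu\le a^j(G)$, the *$\mu$-column* has entry $a_p^j$ for $p$, entry $\mu-a_p^j$ for $q$, and zero elsewhere. It is feasible by part (a) of the next lemma.

**Lemma 3.** *Let $j$ be $\lambda$-fragile for $\{p,q\}$.*

*(a) We have $(1-\alpha)T_j<\lambda$ and $a_q^j<\lambda/2$. All entries of $a^j$ are at most $\lambda$. Moreover, $\alpha>2-\sqrt3$.*

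*(b) Suppose that a profile has the $\mu$-column at $j$. Then only subsets of $\{p,q\}$ can have a profitable deviation with target $j$ and turnout greater than $\mu$.*

**The auction.** We maintain a slot $c$, a column $b$ for it, and an integer *level* $\lambda$. From the first round on, we also maintain an *anchor*, which is a slot $x$ with a column $d$. Initially, $c$ is a slot with $\rho_c=\rho$, $b=a^c$, and $\lambda=\rho$. Put

$$H(G)=\max\{\lambda,\ |b|-b(G)\}.$$

A slot $j\ne c$ is an *exit* for a candidate $G$ for $b$ if

- $G=\{i\}$, $a_i^j>H(G)$, and $a_i^j/T_j>b_i/|b|+\alpha$; or
- $G$ is a pair that outbids $H(G)$ at $j$.

While some candidate $G$ has an exit $j$, perform the following round.

1. *Update the anchor.* If this is not the first round and $|b|-b(G)\le\lambda$, keep the anchor and call the round a *repeat*. Otherwise set $x:=c$ and choose $d$ as follows. If $b=a^c$, let $d$ be $b$ with the entries of $G$ set to zero. If $b$ was trimmed in Step 3, let $d$ be the $|b|$-column of the fragile slot $c$.
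2. *Move.* Set $\lambda:=H(G)$ and $c:=j$.
3. *Choose the attendance.* Set $b:=a^j$, unless $G=\{p,q\}$ is a pair for which $j$ is $\lambda$-fragile. In that case use the *trimmed* column, which is zero outside $G$ and is given by
$$b_q=a_q^j,\qquad b_p+b_q=\min\{a_p^j+a_q^j,\ \lfloor a_q^j/\alpha\rfloor\}.$$

**Lemma 4.** *The auction stops after polynomially many rounds. After a round with moving set $S$, the following hold.*

*(I1) $\rho\le\lambda<|b|$ and $|b|\ge(1-\alpha)T_c$.*

*(I2) Every candidate $G$ for $b$ with $|b|-b(G)\le\lambda$ consists of a single team from $S$.*

*(I3) $x\ne c$, $|d|=\lambda$, and $d(S)=0$.*

*(I4) The anchor has one of three types.*

- *Type 1: $S=\{i\}$, the column $d$ is $a^x$ with the entry of $i$ set to zero, $b_i/|b|>1/2$, and $b_i/|b|\ge a_i^x/T_x$.*
- *Type 2: $d$ is $a^x$ with the entries of a weak pair $F\supseteq S$ of $a^x$ set to zero.*
- *Type 3: $x$ is $\lambda_0$-fragile for some $\{p,q\}$ and some $\lambda_0<\lambda$, the column $d$ is its $\lambda$-column, and $\lambda=\min\{a_p^x+a_q^x,\lfloor a_q^x/\alpha\rfloor\}$.*

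**The profile.** When the auction stops, declare $b$ at $c$. Fill in the other slots as follows.

- At the anchor, if there is one, declare $d$, with one exception. Suppose that the anchor has Type 2 and some pair $P$ outbids $\lambda$ at $x$ with $a^x(P)\le|b|-b(P)$. Then $x$ is $\lambda$-fragile for $P$, and we *repair* the anchor by declaring its $\lambda$-column instead.
- At any remaining slot $j$, suppose that some team $i$ has $a_i^j>H(\{i\})$. Then $i$ declares zero and all other teams declare the truth. If there is no such team, everybody declares zero.

Appendix A.4 shows that this profile is $(\alpha,\beta)$-stable.

We turn to lower bounds. For integers $X>Y\ge1$, consider the cyclic poll

$$C(X,Y)=\begin{pmatrix}X&0&Y\\Y&X&0\\0&Y&X\end{pmatrix}.$$

In any profile we may assume, by symmetry, that slot 1 is a co-winner. Team 3 then has pay-off zero. In the *cyclic deviation*, teams 2 and 3 declare $X+1-Y$ and $Y$ at slot 2 and zero elsewhere. Team 1 never declares more than $X$, so slot 2 becomes the unique winner, with total $X+1$.

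**Theorem 3.** *Every poll has an $(\varepsilon,\varepsilon)$-stable profile if and only if $\varepsilon\ge1/3$.*

*Proof.* Sufficiency is Theorem 2 with $\alpha=1/3$. For necessity, take any profile of $C(3N,N)$.

If the winning total is below $3N$, team 3 declares $3N$ at slot 3 and gains at least $3/4$. Otherwise team 2 has pay-off at most $1/3$. The cyclic deviation then gains more than $1/3$ for team 2, and $N/(3N+1)$ for team 3. For large $N$, these gains exceed any given $\varepsilon<1/3$. ∎

Trimming keeps available people away from the meeting, which an organizer may not accept. The next theorem gives the exact cost of forbidding it.

**Theorem 4.** *Let $\alpha,\beta\ge0$. Every poll has an $(\alpha,\beta)$-stable profile with full attendance if and only if*
$$\alpha+2\beta\ge1\qquad\text{and}\qquad\beta\ge\frac{\sqrt3-1}{2}.$$

*Proof.* Suppose that both conditions hold. Then $\alpha'=\max\{0,1-2\beta\}$ satisfies $\alpha'\le\min\{\alpha,2-\sqrt3\}$ and $(1-\alpha')/2\le\beta$. Apply Theorem 2 to $\alpha'$.

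**The second condition is necessary.** Let $s=(\sqrt3-1)/2$, so that $s/(1+s)=1-2s$. Take $C(X,\lfloor sX\rfloor)$. With full attendance, team 2 has pay-off at most $1-2s$. The cyclic deviation gives teams 2 and 3 pay-offs tending to $1-s$ and $s$ as $X\to\infty$. Both gains eventually exceed any given $\beta<s$.

**The first condition is necessary.** Suppose that $\alpha+2\beta<1$. We may assume $\beta\ge s$, so $1-2\beta<1/3$. Choose $\ell,\kappa$ with $\alpha<\ell<\kappa<1-2\beta$. For large $N$, put
$$K=\Big\lfloor\frac{\kappa N}{1-\kappa}\Big\rfloor,\qquad L=\Big\lfloor\frac{\ell N}{1-\ell}\Big\rfloor,\qquad Q=\Big\lfloor\frac{(1-\kappa)N}{2}\Big\rfloor,$$
$$A=\begin{pmatrix}N&0&L&0\\K&N+1-Q&0&0\\0&Q&N+2&N-1\end{pmatrix}.$$

Consider a profile with full attendance. In each deviation below, the deviating teams declare the truth at the named slot and zero elsewhere, and that slot becomes the unique winner.

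*Slot 4 is a co-winner.* All totals are at most $N-1$, and team 1 has pay-off zero. It moves to slot 1 and gains at least $1-\kappa>\alpha$.

*Slot 1 is a co-winner.* Team 2 has pay-off at most $\kappa$, and team 3 has pay-off zero. They move to slot 2, whose total $N+1$ exceeds every entry of team 1. Their new pay-offs tend to $(1+\kappa)/2$ and $(1-\kappa)/2$. Since $(1-\kappa)/2>\beta$, the deviation is profitable.

*Slot 2 is a co-winner.* All totals are at most $N+1$. Team 3 moves to slot 3 and gains at least $1-\ell-(1-\kappa)/2>1/3>\alpha$.

*Slot 3 is the unique winner.* Its total is $N+2+L$. Let $y_1$ and $y_2$ be the declarations of teams 1 and 2 at slot 1.

- If $y_2\ge3$, team 1 moves to slot 1. The total there is at least $N+3$, and all other totals are at most $N+2$. Team 1 gains at least $1-\kappa-\ell>1/3$.
- If $y_1\ge N-3$, team 2 moves to slot 1. The total there is at least $N-3+K>N+2+L$. Team 2 gains at least $K/(N+K)$, which tends to $\kappa>\alpha$.
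- Otherwise $y_1+y_2\le N-2$, and team 3 moves to slot 4. All other totals are then below $N-1$. Team 3 gets pay-off $1$, and its gain tends to $\ell>\alpha$. ∎

Two teams can never both gain more than $1/2$, so every Nash equilibrium is $(0,1/2)$-stable. Even the best equilibrium of a poll may be almost this bad.

**Corollary 1.** *Every poll has a $(0,\beta)$-stable profile if and only if $\beta\ge1/2$.*

*Proof.* Sufficiency is Theorem 2 with $\alpha=0$. For necessity we may assume $s\le\beta<1/2$. Take the four-slot poll above with $\alpha=0$. It suffices to show that all its Nash equilibria have full attendance.

Slot 4 is not a co-winner in an equilibrium, since that case did not use full attendance. Every other slot has exactly two available teams. If one of them declares zero at a co-winner, it gains by declaring one. If both declare positive amounts and one holds people back, that team gains by adding one person. ∎

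**Remark 1.** Large gains need large teams. Let $a_{\max}$ be the largest entry, let $T=\max_jT_j>0$, and put $\gamma=a_{\max}/T$. Declare the truth at one slot of total $T$ and zero elsewhere. This profile is $(\gamma,\gamma)$-stable. Indeed, $k$ teams with combined share $U$ can gain only by moving to another slot. Lemma 1 then gives $(1-U)T<k\,a_{\max}$, so their combined gain is at most $1-U<k\gamma$.

## 5 Conclusion

We determined the worst-case tolerance needed for coalitional stability in TPG for arbitrary profiles with a uniform tolerance, for profiles with full attendance, and for exact Nash equilibria. Three questions remain.

**Intermediate tolerances:** For arbitrary profiles and $0<\alpha<1/3$, our results place the optimal $\beta$ between $1/3$ and $(1-\alpha)/2$. What is its value?

**Individual polls:** For fixed $0<\varepsilon<1/3$, how hard is it to decide whether a given poll has an $(\varepsilon,\varepsilon)$-stable profile?

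**Dynamics:** Our profile is computed centrally. Can the teams always reach a $(1/3,1/3)$-stable profile through profitable deviations?

## A Missing Proofs

### A.1 Proof of Theorem 1

An improvement step is a certificate, so the problem is in NP. We reduce from the NP-complete Subset Sum problem [6]. Given positive integers $w_0,\dots,w_{r-1}$ and $w\le\sum_kw_k$, it asks whether some subset of the $w_k$ sums to $w$. Put
$$K=r+2,\qquad D=4K+\sum_kw_k,\qquad Q=D^r,\qquad N=4Q^2.$$

**Digits.** For $0\le k<r$, let $g_k=D^{r-1-k}$, $l_k=0$, and $h_k=2Q/D-1$. Let
$$g_r=\sum_{k<r}w_kD^{r-1-k},\qquad l_r=wQ/D,\qquad h_r=(w+1)Q/D-1.$$
Consider the following conditions on an integer $X$:
$$l_k\le (g_kX\bmod Q)\le h_k\qquad(0\le k\le r).\tag{1}$$

Write $X\bmod Q=\sum_{k<r}s_kD^k$ in base $D$. For $k<r$, condition $k$ says that $s_k\in\{0,1\}$. If these conditions hold, multiplying $X\bmod Q$ by $g_r$ produces no carries, and the digit at $D^{r-1}$ is $\sum_ks_kw_k$. So condition $r$ says that this sum is $w$. Thus the instance is solvable if and only if some integer $X$ with $N<X\le N+Q$ satisfies (1).

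**Intervals.** For $0\le k\le r$, define
$$u_k=\frac1Q\Big(g_k-\frac{h_k+1/2}{N}\Big),\qquad v_k=\frac1Q\Big(g_k-\frac{l_k-1/2}{N}\Big).$$
Let $u_{r+1}=1/(N+Q+1)$ and $v_{r+1}=1/N$. Then $0<u_k<v_k<1$ for all $k$.

For $k\le r$, the inequality $u_kX<y<v_kX$ is equivalent to
$$(l_k-\tfrac12)X/N<g_kX-yQ<(h_k+\tfrac12)X/N.$$
If $N<X\le N+Q$, the factor $X/N$ moves each endpoint by less than $1/4$. For integers $X$ and $y$, the inequality then says that $l_k\le g_kX-yQ\le h_k$. Also, $u_{r+1}X<1<v_{r+1}X$ says that $N<X<N+Q+1$. Hence the instance is solvable if and only if there are integers $X,y_0,\dots,y_{r+1}$ with
$$y_{r+1}=1\qquad\text{and}\qquad u_kX<y_k<v_kX\quad(0\le k\le r+1).\tag{2}$$

For real $X$ with $0<X<N+Q+1$, we also have
$$(v_k-u_k)X\le1/K.\tag{3}$$
Indeed, the left side is at most $4/D$ for $k\le r$, and at most $(Q+1)/N$ for $k=r+1$.

**The poll.** There is one slot, and its declared total is $W=2KQN(N+Q+1)$. For each $k\in\{0,\dots,r+1\}$, the coalition contains two teams. They declare the integers $Wu_k/K$ and $W(1-v_k)/K$. The coalition's shares sum to some $\sigma<1$, and one further team truthfully declares the rest. Each member of the coalition has $2N$ more people available than it declares, except that the first team with index $r+1$ has only one more. All numbers have polynomial length.

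**Correctness.** Let the two teams with index $k$ change their declarations by integers $y_k$ and $y'_k$. Let $Z$ be the sum of all changes, and put $X=Z/K$. A team with share $\pi$ and change $y$ improves if and only if $y>\pi Z$. So the deviation is an improvement step if and only if
$$y_k>u_kX\quad\text{and}\quad y'_k>(1-v_k)X\qquad(0\le k\le r+1).\tag{4}$$

Given (2), set $y'_k=X-y_k$. The changes sum to $KX$, respect the availabilities, and satisfy (4).

Conversely, assume (4). Summing gives $Z>\sigma Z$, so $X>0$. From $0<u_{r+1}X<y_{r+1}\le1$ we get $y_{r+1}=1$ and $X<N+Q+1$. By (3) and (4), $y_k+y'_k>X-1/K$. Both sides are multiples of $1/K$, so $y_k+y'_k\ge X$. These $K$ sums add up to $KX$, so each equals $X$. Thus $X$ is an integer and $y_k=X-y'_k<v_kX$, which gives (2). ∎

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Since $\rho_j\le\lambda$, some candidate $G$ for $a^j$ has $T_j-a^j(G)\le\lambda$. It contains $i$, because $a_i^j>\lambda$. If $G$ were a weak pair, we would have
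$$\lambda<a_i^j<\alpha T_j\le(1-\alpha)T_j<T_j-a^j(G)\le\lambda.$$
So $G=\{i\}$. ∎

*Proof of Lemma 3.* We omit the index $j$. Let $F$ be a weak pair with $T-a(F)\le\lambda$.

(a) We have $\lambda\ge T-a(F)>(1-\alpha)T$. Hence
$$a(F)<\alpha T\le\frac{\alpha\lambda}{1-\alpha}\le\frac\lambda2.$$
Since $a_p>\lambda/2$, team $p$ is not in $F$, and so $a_p\le\lambda$. Since $a_p+a_q>\lambda$, team $q$ is in $F$. Thus $\beta\lambda<a_q<\alpha\lambda/(1-\alpha)\le\lambda/2$. This implies $(1-\alpha)^2<2\alpha$, so $\alpha>2-\sqrt3$.

Now let $z\notin\{p,q\}$. If $z\notin F$, then $a_p+a_z\le\lambda$. If $z\in F$, then $a_z<\lambda/2-\beta\lambda<\beta\lambda$. In both cases,
$$a_z\le\max\{\lambda-a_p,\ \beta\lambda\}\le\lambda.\tag{5}$$

(b) Suppose that the deviating set $G$ contains some $z\notin\{p,q\}$. Note that $|G|\le2$, since $3\beta\ge1$.

If $G=\{z\}$, its new pay-off is at most $a_z/(\mu+a_z)$. Since $\mu+a_z\le T$, this is at most $1-\mu/T<\alpha$.

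If $G$ is a pair, then $a_z>\beta\tau>\beta\lambda$. By (5), $a_z\le\lambda-a_p\le\min\{a_p,\mu-a_p\}$. One of $p,q$ is outside $G$, and it still declares at least $a_z>\beta\tau$. So three teams have shares above $\beta\ge1/3$ at the target, which is impossible. ∎

### A.3 Proof of Lemma 4

We use induction on the rounds. Consider a round in which $G$ moves to $j$, and mark the new values with primes. Clearly $\lambda'\ge\lambda\ge\rho$.

**(I1) and (I2) when $b'=a^j$.** The definition of an exit gives $a^j(G)>\lambda'$. This proves (I1). It also proves (I2) for candidates disjoint from $G$. It remains to show that $T_j-a^j(F)>\lambda'$ for every weak pair $F$ of $a^j$ that meets $G$. If $G$ is a pair, this holds because $j$ is not $\lambda'$-fragile for $G$. If $G=\{i\}$, then
$$T_j-a^j(F)>(1-\alpha)T_j\ge\alpha T_j>a_i^j>\lambda'.$$

**(I1) and (I2) when $b'$ is trimmed.** Here $\alpha>0$ by Lemma 3(a). We have $a_q^j/\alpha\ge a_q^j/\beta>\lambda'+1$ and $a^j(G)>\lambda'$. So $|b'|>\lambda'>(1-\alpha)T_j$, which is (I1).

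The share of $q$ is at least $\alpha$ by construction. The share of $p$ exceeds $1/2$, since $a_q^j<\lambda'/2$. Hence every candidate other than $\{p\}$ and $\{q\}$ avoids both teams and declares nothing in $b'$. This gives (I2).

Moreover, both non-zero entries of $b'$ are at most $\lambda'$. So if $p$ or $q$ moves next, that round is a repeat.

**(I3) and (I4) when the round is not a repeat.** Here $\lambda'=|b|-b(G)$. In the first round, this follows from $\lambda=\rho_c$. Also, $x'=c\ne j$.

Suppose that $b=a^c$. Then (I3) is immediate. If $G$ is a pair, the anchor has Type 2. If $G=\{i\}$, it has Type 1: the new share $a_i^j/T_j$ exceeds $a_i^c/T_c$ by the definition of an exit, and it exceeds $1/2$ by Lemma 2.

Suppose instead that $b$ is trimmed, with pair $\{p,q\}$. As noted above, $G$ avoids $p$ and $q$. So $\lambda'=|b|$ and $d'(G)=0$. The anchor has Type 3 with $\lambda_0=\lambda$.

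**(I3) and (I4) when the round is a repeat.** By (I2), $G=\{i\}$ is contained in the previous moving set, and $\lambda'=\lambda$. The anchor slot is not an exit for $i$:

- for Type 1, because $a_i^x/T_x\le b_i/|b|$;
- for Type 2, because $a_i^x/T_x<\alpha$;
- for Type 3, because $a_i^x\le\lambda_0<\lambda$ by Lemma 3(a).

So $j\ne x$, and (I3) persists. The share of $i$ increases, so the anchor keeps its type.

**Number of rounds.** Apart from the first round, every round that is not a repeat strictly raises the level. Each level is determined by a slot, at most two teams, and one of two formulas. So there are $O(mn^2)$ possible levels. In consecutive repeats the same team $i$ moves, and its share $a_i^j/T_j$ strictly increases. Hence there are at most $m$ consecutive repeats. ∎

### A.4 Proof of Theorem 2

Let $B$ be the profile defined in Section 4. By Lemma 2, the team $i$ in the rule for the remaining slots is unique, and those slots have total at most $\lambda$. The anchor has total $\lambda$, whether or not it was repaired. Property (I1) also holds if no round took place. So $c$ is the unique winner.

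Suppose that $G$ has a profitable deviation with turnout $\tau$. Then $G$ is a candidate for $b$. We first show that
$$\tau>H(G).\tag{6}$$

Lemma 1(a), applied to $c$, gives $\tau>|b|-b(G)$. If $|b|-b(G)<\lambda$, then a round took place, and $G$ declares nothing at the anchor by (I2) and (I3). This remains true after a repair with a pair $P$, since each $i\in P$ has $|b|-b_i\ge a^x(P)>\lambda$. Lemma 1(a), applied to $x$, now gives $\tau>\lambda$. This proves (6).

If $G$ is a pair, then by (6) and Lemma 1(c) both its entries at the target exceed $\beta(H(G)+1)$. Since $G$ has no exit,
$$a^j(G)\le H(G)\qquad\text{whenever $G$ is a pair with target $j\ne c$.}\tag{7}$$

We now exclude every possible target.

**Case 1: the target is $c$.** Let $e=a^c(G)-b(G)$, so that $e\le T_c-|b|$. By Lemma 1(b) and (I1), the combined gain of $G$ is at most
$$\frac{b(G)+e}{|b|+e}-\frac{b(G)}{|b|}\le\frac{e}{|b|+e}\le\frac{T_c-|b|}{T_c}\le\alpha.$$
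So the deviation is not profitable.

**Case 2: the target $j$ is neither $c$ nor the anchor.** Suppose first that the column at $j$ is zero. Then $a^j(G)\ge\tau>H(G)$. For a single team this contradicts the choice of the column. For a pair it contradicts (7).

Otherwise all teams declare the truth at $j$, except one team $i$ with $a_i^j>H(\{i\})$. By (6) the total must rise, so $i\in G$. If $G=\{i\}$, its new pay-off is at most $a_i^j/T_j$, so profitability would make $j$ an exit. If $G$ is a pair, then $a^j(G)>H(\{i\})\ge H(G)$, contradicting (7).

**Case 3: the target is the anchor $x$.** By (6), the total at $x$ must rise above its present value $\lambda$.

*Type 1.* Only $i$ can raise the total, so $i\in G$. Its share at $c$ exceeds $1/2$, so it belongs to no weak pair of $b$. Alone, it obtains at most $a_i^x/T_x\le b_i/|b|$.

*Type 2, not repaired.* Only members of $F$ can raise the total, so $G$ meets $F$. If $G\subseteq F$, its new pay-offs sum to at most $a^x(F)/T_x<\alpha$. Hence $G=\{w,z\}$ with $w\in F$ and $z\notin F$. The teams outside $G$ declare $\lambda-a_z^x$ at $x$, and their new combined share there is below $1-2\beta=\alpha$. Therefore
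$$\lambda-a_z^x<\alpha\tau\le\beta\tau<a_w^x.$$
Together with Lemma 1(c), this shows that $G$ outbids $\lambda$ at $x$. By (7), $\lambda<a^x(G)\le H(G)$, so $a^x(G)\le|b|-b(G)$. But then the anchor would have been repaired.

*Type 2, repaired with the pair $P$.* Lemma 3(b) gives $G\subseteq P$. Hence
$$\tau\le a^x(P)\le|b|-b(P)\le H(G),$$
contradicting (6).

*Type 3.* Lemma 3(b) gives $G\subseteq\{p,q\}$, so $\lambda<\tau\le a_p^x+a_q^x$. Hence $\lambda=\lfloor a_q^x/\alpha\rfloor$ and $\tau>a_q^x/\alpha$. Team $p$ already declares the truth at $x$, so $q\in G$. Its new pay-off is at most $a_q^x/\tau<\alpha\le\beta$, so the deviation is not profitable.

Thus $B$ is $(\alpha,\beta)$-stable. If $\alpha\le2-\sqrt3$, no slot is fragile by Lemma 3(a), so $b=a^c$ and $B$ has full attendance. For rational $\alpha$, each round and the final construction need only a scan over slots and sets of at most two teams. By Lemma 4, the running time is polynomial. ∎
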